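# How Far Monotone Median Regression Improves on the Sample Medians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cryer, Robertson, Wright and Casady (1972) reported from simulations that isotonized medians do better than raw sample medians when the regression function is monotone. We examine how far this is true in finite samples.

Let the errors be independent with a common continuous distribution, and let the sample size at the point of interest be odd. We give a necessary and sufficient condition on the error law for all monotone, translation equivariant versions of the estimator to fall in a given equal-tailed interval at least as often as the raw median, for all such designs and all non-decreasing regression functions. Every log-concave density satisfies the condition. Among the densities proportional to $\exp(-|y|^\alpha)$, the original estimator always has stochastically no larger absolute error if and only if $\alpha\ge1$.

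For a general continuous error law and $n$ observations at the point, the sharp bound on the factor by which isotonization can raise a one-sided error probability is $1/P[\mathrm{Bin}(n,\frac12)>n/2]$.

With one observation per point and arbitrary independent errors, the midpoint of the two extreme $L_1$ fits has summed risk no larger than that of the raw data, for every nonnegative convex loss vanishing at zero. An example shows that the original estimator lacks this property.

## 1. Introduction and summary

Let $t_1<\cdots<t_k$ be observation points, with $n_i\ge1$ observations at $t_i$. We call $(n_1,\dots,n_k)$ the design. The observations are independent, and those at $t_i$ have median $m_i$, where $m_1\le\cdots\le m_k$.

For $r\le s$, pool the observations at $t_r,\dots,t_s$. Let $M^-[r,s]$ and $M^+[r,s]$ be the lower and upper middle items, which agree when the pooled size is odd, and let $M[r,s]$ be their average. The raw estimator of $m_j$ is $M_j=M[j,j]$. Cryer, Robertson, Wright and Casady (1972) studied

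$$\hat m_j=\max_{r\le j}\min_{s\ge j}M[r,s].\tag{1.1}$$

Replacing $M$ by $M^-$ or $M^+$ gives estimators $m^-$ and $m^+$. These are the smallest and largest non-decreasing minimizers of the sum of absolute deviations; see Mösching and Dümbgen (2020). Their midpoint $\bar m=(m^-+m^+)/2$ is another minimizer, and it need not equal $\hat m$.

Cryer *et al.* report, on the evidence of simulations, that isotonized estimators improve on raw means and medians. For means this now has a precise form. Under normality, Lee (1981) proved that the mean squared error is reduced at every point, and Kelly (1989) proved that the absolute error is stochastically reduced. Hwang and Peddada (1994) treated elliptically symmetric errors and used such results to recenter confidence intervals. Isotonic least squares also reduces every summed convex loss in every sample (Robertson, Wright and Dykstra (1988), Section 1.6).

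For medians, Robertson and Wright (1974) showed that the maximum absolute error is never increased. Summed losses can be increased: if $m\equiv0$, the data $(1,1,0)$ are fitted by $(1,1,1)$. We know of no earlier median counterpart of the theorems of Lee and Kelly.

Section 2 gives such a counterpart, with an exact condition on the error law in place of normality. Section 3 contains examples in which the comparison is reversed, and determines the largest factor by which it can be reversed. Section 4 treats risks summed over the observation points, with no assumption on the shapes of the distributions. The proofs use the reduction of medians to signs, as in Cryer *et al.*, and classical facts about simple random walk found in Feller (1968).

## 2. Concentration at one observation point

In this section and the next, each observation at $t_i$ is $m_i$ plus an error. The errors have a common continuous distribution function $F$ with $F(0)=\frac12$, and we write $\bar F=1-F$.

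Call an estimator $T$ of $m_j$ *regular* if it is non-decreasing in each observation, increases by $c$ when $c$ is added to all observations, and satisfies

$$\min_{s\ge j}M^-[j,s]\le T\le\max_{r\le j}M^+[r,j].\tag{2.1}$$

The estimators $\hat m_j$, $m_j^-$, $m_j^+$ and $\bar m_j$ are all regular.

Fix $a<b$ with $F(a)=\bar F(b)=p\in(0,\frac12)$, and put $q=1-p$ and $\theta=p/q$. The condition we need is

$$\bar F(b+u)\le\theta\,\bar F(a+u)\quad\text{and}\quad F(a-u)\le\theta\,F(b-u)\qquad\text{for all }u\ge0.\tag{2.2}$$

Two lemmas come first.

**LEMMA 2.1.** *Assume* (2.2). *Let $\varepsilon$ have distribution $F$, let $d\ge0$, and put $Z=\varepsilon-d-b$ and $Z'=\varepsilon-d-a$. For every bounded non-decreasing $g\ge0$,*

$$E\,g(Z)\le E[\theta^{\operatorname{sgn}Z'}g(Z')].$$

PROOF. Since $F$ is continuous, it suffices to take for $g$ the indicator of $(t,\infty)$. Put $u=d+t$, so that the left side is $\bar F(b+u)$.

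If $u\ge0$, the right side is at least $\theta\bar F(a+u)$, and the first part of (2.2) applies.

If $u<0$, then $t<0$. Using $\bar F(a+d)\le q$, we find that the right side is

$$\begin{aligned}\theta^{-1}\bar F(a+u)-(\theta^{-1}-\theta)\bar F(a+d)&\ge\theta^{-1}\bar F(a+u)-(\theta^{-1}-\theta)q\\&=1-\theta^{-1}F(a+u).\end{aligned}$$

By the second part of (2.2), this is at least $1-F(b+u)$. ∎

**LEMMA 2.2.** *Assume* (2.2). *Let $\varepsilon_1,\dots,\varepsilon_N$ be independent with distribution $F$, let $d_1,\dots,d_N\ge0$, and put $Z_i=\varepsilon_i-d_i-b$ and $Z_i'=\varepsilon_i-d_i-a$. Let $v\ge0$ be an integer. Suppose $B\subset\mathbb R^N$ is an increasing Borel set and every $z\in B$ with nonzero coordinates satisfies*

$$\max_{0\le l\le N}\sum_{i\le l}\operatorname{sgn}z_i\ge v.$$

*Then $P[Z\in B]\le\theta^vP[Z'\in B]$.*

PROOF. For $v=0$ this follows from $Z\le Z'$. For $v\ge1$ we use induction on $N$. If $N=0$, then $B$ is empty.

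For $N\ge1$, let $B_z$ be the section of $B$ at first coordinate $z$. Let $g(z)$ and $g^*(z)$ be its probabilities under the laws of $(Z_2,\dots,Z_N)$ and $(Z'_2,\dots,Z_N')$. For $z\ne0$, the set $B_z$ satisfies the hypothesis with $v-\operatorname{sgn}z$ in place of $v$. Hence $g(z)\le\theta^{v-\operatorname{sgn}z}g^*(z)$. Since $g$ is non-decreasing, Lemma 2.1 gives

$$P[Z\in B]=Eg(Z_1)\le E[\theta^{\operatorname{sgn}Z_1'}g(Z_1')]\le\theta^vEg^*(Z_1')=\theta^vP[Z'\in B].\qquad∎$$

**THEOREM 2.3.** *The following are equivalent.*

(i) *Condition* (2.2) *holds.*

(ii) *For every design, every non-decreasing $m$, every $j$ with $n_j$ odd and every regular estimator $T$ of $m_j$,*

$$P[a\le T-m_j\le b]\ge P[a\le M_j-m_j\le b].\tag{2.3}$$

(iii) *Inequality* (2.3) *holds for $m_1^-$ and $m_2^+$ whenever $k=2$, $n_1=n_2=1$ and $m_1\le m_2$.*

*If* (2.2) *holds and $n_j$ is even, then* (2.3) *holds with $M_j$ replaced by the median of the first $n_j-1$ observations at $t_j$.*

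PROOF. Assume (i), and take $m_j=0$. Let $Q$ and $Q'$ be the laws of the data after subtracting $b$ and $a$, respectively, from every observation. By equivariance,

$$P[a\le T\le b]=Q'[T\ge0]-Q[T>0].\tag{2.4}$$

Let $D$ be the event that the observations at $t_j$ have a specified vector of signs. Suppose first that these signs sum to $-v\le0$. Then

$$Q(D)=\theta^{-v}Q'(D).\tag{2.5}$$

Let $W$ be the vector of observations at $t_j,\dots,t_k$. Given $D$, its coordinates are independent, and each is stochastically no larger under $Q$ than under $Q'$. This is clear for the observations to the right of $t_j$. For a positive and a negative observation at $t_j$, it says respectively that

$$\bar F(b+u)/p\le\bar F(a+u)/q,\qquad F(b-u)/q\ge F(a-u)/p\qquad(u\ge0),$$

which is (2.2).

List the remaining observations starting with those at $t_{j-1}$ and proceeding to the left. For a value $w$ of $W$ consistent with $D$, let $B_w$ be the set of values of this list for which $T>0$. The set $B_w$ is increasing, and it grows with $w$.

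If $T>0$, then (2.1) gives $M^+[r,j]>0$ for some $r$. The signs of the observations at $t_r,\dots,t_j$ then have a nonnegative sum, so some initial segment of the list has sign sum at least $v$. Since $m_i\le0$ for $i<j$, Lemma 2.2 gives $Q(B_w)\le\theta^vQ'(B_w)$. Integrating over $w$ and using the stochastic ordering of $W$, we obtain

$$Q[T>0\mid D]\le\theta^vQ'[T>0\mid D].$$

The factor $\theta^v$ cancels the one in (2.5), and therefore

$$Q[T>0,D]\le Q'[T>0,D].\tag{2.6}$$

Now suppose the specified signs have a positive sum. Negate all observations and reverse the order of the points. This replaces $(a,b)$ by $(-b,-a)$ and $T(y)$ by $-T(-y)$, and it preserves both (2.2) and regularity. Thus (2.6) yields $Q'[T<0,D]\le Q[T<0,D]$, whence

$$Q'[T\ge0,D]-Q[T>0,D]\ge Q'(D)-Q(D).\tag{2.7}$$

Write $n=n_j$, and let $S_l$ be the sum of the signs of the first $l$ observations at $t_j$. Summing (2.6) and (2.7) over the sign vectors and using (2.4) gives

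$$P[a\le T\le b]\ge Q'[S_n>0]-Q[S_n>0].\tag{2.8}$$

For odd $n$, the right side is $P[a\le M_j\le b]$, which proves (ii).

For even $n$, exchangeability gives $Q[S_{n-1}>0]=Q[S_n>0]+\frac12Q[S_n=0]$, and the same holds for $Q'$. Also $Q[S_n=0]=Q'[S_n=0]$. So $n$ may be replaced by $n-1$ in (2.8), which proves the last assertion.

Clearly (ii) implies (iii). In (iii), take $m_1=-u$ and $m_2=0$. Then $m_2^+$ is the larger of the two observations, and

$$\begin{aligned}P[a\le m_2^+\le b]&=qF(b+u)-pF(a+u)\\&=(q-p)-\{q\bar F(b+u)-p\bar F(a+u)\}.\end{aligned}$$

The right side of (2.3) is $q-p$, so the first part of (2.2) follows. The second part follows in the same way from $m_1^-$. ∎

**COROLLARY 2.4.** *Suppose $F$ and $\bar F$ are log-concave, as they are when $F$ has a log-concave density. Let $n_j$ be odd and $T$ regular. Then* (2.3) *holds whenever $F(a)=\bar F(b)\in(0,\frac12)$. If $F$ is also symmetric, then*

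$$P[|T-m_j|>x]\le P[|M_j-m_j|>x]\qquad\text{for all }x\ge0.\tag{2.9}$$

PROOF. Log-concavity makes $\bar F(y+u)/\bar F(y)$ non-increasing in $y$ and $F(y-u)/F(y)$ non-decreasing in $y$. Comparing $y=a$ with $y=b$ gives (2.2).

For (2.9), take $b=-a=x$ when $0<\bar F(x)<\frac12$. If $\bar F(x)=\frac12$, the right side is one. If $\bar F(x)=0$, the left side is zero by (2.1). ∎

The corollary covers normal and bilateral exponential errors, the two cases simulated by Cryer *et al.* In both, $\hat m_j$ has mean squared error and mean absolute error no larger than those of $M_j$ at every point with an odd sample size, including the extreme points.

Under (2.2) and for odd $n_j$, the interval $[\hat m_j-b,\ \hat m_j-a]$ covers $m_j$ with probability at least $1-2P[\mathrm{Bin}(n_j,p)>n_j/2]$. This level cannot be raised, because $P[\hat m_j=M_j]\to1$ as the gaps between the $m_i$ grow.

## 3. Limits of the improvement

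We first show that conditions on the tails and on parity are needed for $\hat m$ itself.

Let $F$ be symmetric, $k=2$ and $m_1=m_2=0$. Then $\hat m_2=\max(M_2,M[1,2])$. The pair $(M_2,M[1,2])$ has the same law as its negative, so $P[\hat m_2<-x]=P[\min(M_2,M[1,2])>x]$. Hence

$$P[|\hat m_2|>x]=\tfrac12P[|M_2|>x]+\tfrac12P[|M[1,2]|>x].\tag{3.1}$$

**THEOREM 3.1.** *Let the error density $f$ be proportional to $\exp(-|y|^\alpha)$, where $\alpha>0$. Then $T=\hat m_j$ satisfies* (2.9) *for all designs with $n_j$ odd and all non-decreasing $m$ if and only if $\alpha\ge1$.*

PROOF. For $\alpha\ge1$, use Corollary 2.4. For $\alpha<1$, take $n_1=n_2=1$ in (3.1). The density of $M[1,2]$ is continuous, and its value at zero is

$$2\int f^2=2^{1-1/\alpha}f(0)<f(0).$$

Thus (2.9) fails for small $x>0$. ∎

So the bilateral exponential law, under which $\hat m$ is a maximum likelihood estimator, lies exactly on the boundary in this family.

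**EXAMPLE 3.2 (even sample sizes).** In (3.1), let $F$ be uniform on $[-\frac12,\frac12]$, let $n_1=1$, and let $n_2=n$ be even. The moments of uniform order statistics give

$$E\,M[1,2]^2=\frac1{4(n+3)}>\frac n{4(n+1)(n+2)}=E\,M_2^2.$$

Hence $E\hat m_2^2>EM_2^2$, and Corollary 2.4 fails for every even $n_j$. The poor return from enlarging an even sample by one observation is discussed by Hodges and Lehmann (1967).

We now determine how large the reversal can be. Put

$$C_n=1/P[\mathrm{Bin}(n,\tfrac12)>n/2].$$

Thus $C_n=2$ for odd $n$, while $C_2=4$, $C_4=16/5$ and $C_n\to2$.

**THEOREM 3.3.** *For every continuous $F$ with $F(0)=\frac12$, every design with $n_j=n$, every non-decreasing $m$ and every $x\ge0$,*

$$P[\hat m_j-m_j>x]\le C_n\,P[M_j-m_j>x].\tag{3.2}$$

*The same bound holds for the lower tails. For each $n$, the constant $C_n$ is the least possible.*

PROOF. List the errors starting with those at $t_j$ and proceeding to the left, and extend the list to an infinite independent sequence with law $F$. By (1.1) and the monotonicity of $m$,

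$$\hat m_j-m_j\le\sup_{l\ge n}\operatorname{med}(\varepsilon_1,\dots,\varepsilon_l).\tag{3.3}$$

Put $p=\bar F(x)$, $q=1-p$ and $\theta=p/q$. If $p=0$, the left side of (3.2) is zero. If $p=\frac12$, the right side is at least one. So assume $0<p<\frac12$.

Let $S_l=\sum_{i\le l}\operatorname{sgn}(\varepsilon_i-x)$ and $H=\sup_{l\ge n}S_l$. The right side of (3.3) can exceed $x$ only if $H\ge0$. The walk ever rises $v$ units with probability $\theta^v$, and $\theta^vP[S_n=-v]=P[S_n=v]$. For odd $n$ it follows that $P[H\ge0]=2P[S_n>0]$, which proves (3.2).

Now let $n=2r$. Put $\beta=\binom nr2^{-n}$, so that $C_n=2/(1-\beta)$. With $\eta=P[M_j-m_j>x\mid S_n=0]$, we have

$$P[M_j-m_j>x]=P[S_n>0]+\eta P[S_n=0].\tag{3.4}$$

We compare the events $H\ge1$ and $H=0$ with these two terms in turn.

The facts used above give $P[H\ge1]=P[S_n>0]+\theta P[S_n\ge0]$. Moreover

$$\frac{\theta P[S_n\ge0]}{P[S_n>0]}=\frac{\sum_{i=r+1}^{n+1}\binom n{i-1}\theta^i}{\sum_{i=r+1}^{n}\binom ni\theta^i}.$$

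This is non-decreasing in $\theta$, because the ratio of corresponding coefficients increases with $i$. Evaluating it at $\theta=1$ gives

$$P[H\ge1]\le C_nP[S_n>0].\tag{3.5}$$

On the event $H=0$, let $2s\ge n$ be the last zero of the walk. If the right side of (3.3) exceeds $x$, then one of the first $s$ errors below $x$ is nearer to $x$ than each of the first $r$ errors above $x$.

Given the signs, the distances from $x$ are independent. Let $\pi$ be the probability, given those $r$ errors, that an error below $x$ is nearer than all of them. Given the signs, the event just described has probability

$$E[1-(1-\pi)^s]\le(s/r)E[1-(1-\pi)^r]=s\eta/r.$$

By (3.4) and (3.5), it remains to prove

$$E[s;\,H=0]\le C_n\,r\,P[S_n=0].\tag{3.6}$$

From $-v$, the walk reaches zero with probability $\theta^v$, in conditional mean time $v/(q-p)$. From zero, it completes a negative excursion with probability $p$, in conditional mean time $2q/(q-p)$, and it leaves downward forever with probability $q-p$. Hence a walk started at zero stays nonpositive with probability $(q-p)/q$. Given this, it makes $p/q$ excursions on average, and its last zero has mean $2p/(q-p)$. Consequently

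$$\begin{aligned}E[s;\,H=0]&=\frac1{2q}\sum_{v\ge0}P[S_n=v]\,\{n(q-p)+v+2p\}\\&=rP[S_n=0]+\theta P[S_n\ge0].\end{aligned}$$

The last step uses de Moivre's identity $\sum_{i\ge r}(i-np)b_i=rqb_r$ for the binomial probabilities $b_i$.

The ratio $\theta P[S_n\ge0]/P[S_n=0]$ increases with $\theta$, so it is at most $(1+\beta)/(2\beta)$. Since $\beta=\prod_{i\le r}(1-1/(2i))\ge1/(2r)$, this is at most $r(1+\beta)$. Now (3.6) follows from $2+\beta\le2/(1-\beta)$. The lower tail is handled by reflection.

For sharpness, take $m\equiv0$, $j=k$, $n_1=\cdots=n_{k-1}=1$ and $x=0$. Let $F$ spread half its mass uniformly on $[-1,0]$ and half uniformly on $[0,h]$. The sign walk is symmetric, so, uniformly in $h$,

$$P[\hat m_k>0]\ge P\Big[\max_{n\le l<n+k}S_l>0\Big]\to1\qquad(k\to\infty).\tag{3.7}$$

As $h\to0$ we have $P[M_k>0]\to P[S_n>0]=1/C_n$. ∎

**COROLLARY 3.4.** *In the setting of Theorem* 3.3, *for every $\gamma>0$,*

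$$E|\hat m_j-m_j|^\gamma\le C_nE|M_j-m_j|^\gamma.$$

*For each odd $n$ and each $\gamma$, the constant $2$ is the least possible.*

PROOF. The inequality follows by integrating the two tail bounds.

For sharpness, use the design and regression function in (3.7). Let half the mass of $F$ be uniform on $[-h,0]$, and let the other half have density proportional to $y^{1/h}$ on $[0,1]$. As $h\to0$, the errors converge in law to a fair choice from $\{0,1\}$. Hence $E|M_k|^\gamma\to\frac12$, while $\liminf E|\hat m_k|^\gamma$ is at least the random walk probability in (3.7). Now let $k\to\infty$. ∎

The factor 2 is not confined to skewed errors or to the extreme points.

**EXAMPLE 3.5 (contaminated normal errors).** Fix $k\ge3$, and take one observation at each point, with $m_i=i$. Let the errors have law $(1-2p)N(0,\sigma^2)+2pN(0,\sigma^{-2})$, and let $\sigma\to0$. Then $P[|M_j-m_j|>\frac12]\to2p$.

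Let $1<j<k$, and suppose exactly one error comes from the second component. If it is positive and occurs at $t_r$ with $r\in\{j-1,j\}$, then

$$\hat m_j\ge\min_{s\ge j}M[r,s]>m_j+\tfrac12$$

with probability tending to one. A negative one at $t_j$ or $t_{j+1}$ has the opposite effect. Thus

$$\liminf_{\sigma\to0}P[|\hat m_j-m_j|>\tfrac12]\ge4p(1-2p)^{k-1}.$$

For small $p$, isotonization nearly doubles this error probability at every interior point of a linear regression function.

## 4. Comparisons summed over the observation points

If the error laws may differ from point to point, no bound like (3.2) is possible, since the raw median at $t_j$ may be exact. Cryer *et al.* also measured fit by summing risks over the observation points. For that measure there is a distribution-free result. It rests on the following inequality.

**LEMMA 4.1.** *Let $R_0=0,R_1,\dots,R_N$ have independent steps $\pm1$, the $i$th being $+1$ with probability $p_i\le\frac12$. Let $\tau_1$ and $\tau_2$ be the first and last times at which the walk attains its maximum. Then*

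$$E(\tau_1+\tau_2)\le2\sum_{i=1}^Np_i.$$

PROOF. Both sides are affine in each $p_i$. We may therefore assume that every step is either fair or forced downward.

If all $N$ steps are fair, the walk $R_{N-l}-R_N$ has the same law as $R_l$. Hence $E\tau_1=N-E\tau_2$, and equality holds. So it suffices to show that deleting the last forced step does not decrease $E(\tau_1+\tau_2)$.

Let this step be preceded by $d$ steps and followed by $L$ fair steps. Condition on the first $d$ steps, and put $c=\max_{l\le d}R_l-R_d\ge0$. Let $A$ be the maximum of the walk formed by the last $L$ steps, and let $\sigma_1,\sigma_2$ be the first and last times at which that walk attains it.

Without the forced step, $\tau_1=d+\sigma_1$ when $A\ge c+1$, and $\tau_2=d+\sigma_2$ when $A\ge c$. With it, $\tau_1=d+1+\sigma_1$ when $A\ge c+2$, and $\tau_2=d+1+\sigma_2$ when $A\ge c+1$. In all other cases, $\tau_i$ is the corresponding time for the first $d$ steps, which is at most $d$. Thus the presence of the forced step raises $\tau_1+\tau_2$ by at most

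$$\Delta_c=I[A\ge c+2]+I[A\ge c+1]-\sigma_1I[A=c+1]-\sigma_2I[A=c],$$

with equality when $d=0$.

We claim that $E\Delta_0=0$ for every $L$. The mean of $\tau_1+\tau_2$ is $L+1$ for $L+1$ fair steps, and it is $L+2$ for an upward step followed by $L$ fair steps. It is therefore $L$ for a downward step followed by $L$ fair steps. This equals its value for the $L$ fair steps alone, which proves the claim.

For $c>0$, we have $\Delta_c=0$ unless the fair walk reaches $c$. If it does, $\Delta_c$ is at most the value of $\Delta_0$ for the part of the walk after its first visit to $c$. The strong Markov property gives $E\Delta_c\le0$. ∎

**THEOREM 4.2.** *Let $n_1=\cdots=n_k=1$. Let the observations $Y_1,\dots,Y_k$ be independent, with arbitrary distributions having medians $m_1\le\cdots\le m_k$. If $\Phi\ge0$ is a convex function on the line with $\Phi(0)=0$, then*

$$\sum_jE\Phi(\bar m_j-m_j)\le\frac12\sum_jE\{\Phi(m_j^--m_j)+\Phi(m_j^+-m_j)\}\le\sum_jE\Phi(Y_j-m_j).$$

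PROOF. The first inequality follows from convexity.

For the second, note that $\Phi$ is a nonnegative mixture of the functions $(y-x)_+$ and $(-y-x)_+$ with $x\ge0$. Negating the data and reversing their order interchanges the roles of the smallest and largest fits. It therefore suffices to take $\Phi(y)=(y-x)_+$. For any vector $y$,

$$\sum_j(y_j-m_j-x)_+=\int\#\{j:m_j+x<c<y_j\}\,dc.\tag{4.1}$$

Fix $c$. The indices with $m_j+x<c$ form an initial segment $1,\dots,N$, and each of them has $P[Y_j>c]\le\frac12$. Let $\xi_j=1$ if $Y_j>c$ and $\xi_j=-1$ otherwise, and put $R_l=\xi_N+\cdots+\xi_{N-l+1}$.

If $j\le N$ and $m_j^+>c$, there is an $r\le j$ such that

$$R_{N-r+1}-R_{N-s}=\xi_r+\cdots+\xi_s\ge0\qquad\text{for all }j\le s\le N.$$

Hence $\tau_2\ge N-j+1$. If $m_j^->c$, the same holds with strict inequality in the display, and then $\tau_1\ge N-j+1$. Therefore

$$\#\{j\le N:m_j^->c\}+\#\{j\le N:m_j^+>c\}\le\tau_1+\tau_2.$$

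By Lemma 4.1, the expectation of the left side is at most $2\sum_{j\le N}P[Y_j>c]$. Integrate over $c$ and use (4.1). ∎

Since $m^-\le\hat m\le m^+$, the theorem also shows that the summed risk of $\hat m$ is at most twice that of the raw data. It can exceed the raw risk.

**EXAMPLE 4.3.** Let $Y_1$ and $Y_2$ be fair choices from $\{0,2\}$, let $Y_3$ be a fair choice from $\{0,1\}$, and take $m\equiv0$. The eight equally likely samples give the following totals of absolute error.

| Sample | 000 | 001 | 020 | 021 | 200 | 201 | 220 | 221 | Mean |
|---|---|---|---|---|---|---|---|---|---|
| raw data | 0 | 1 | 2 | 3 | 2 | 3 | 4 | 5 | 20/8 |
| $\hat m$ | 0 | 1 | 2 | 3 | 0 | 3 | 6 | 6 | 21/8 |
| $\bar m$ | 0 | 1 | 2 | 3 | 0 | 2 | 6 | 6 | 20/8 |

Thus Theorem 4.2 can hold with equality, and it is false with $\hat m$ in place of $\bar m$. The failure persists if the probabilities at zero are raised slightly, which makes the medians unique.

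To sum up, with a common log-concave error density, $\hat m$ is at least as concentrated as the raw median, in the sense of (2.3), at every point with an odd sample size. With a general continuous common error law, its risk at such a point can be nearly twice as large, and no more. When there is one observation per point and nothing is known about the error laws, $\bar m$ has a guarantee that $\hat m$ lacks.

Three questions are not settled here. Condition (2.2) is exact for the class of regular estimators, but we have not found the exact condition for $\hat m$ alone. We do not know whether (2.9) holds for $\hat m$ with even $n_j$ under normal or bilateral exponential errors. Nor do we know whether Theorem 4.2 extends to equal sample sizes greater than one.
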